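# AlphaBeta is only the first pass: a trade-off between depth-first passes and branching factor on a family of forward games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the forward model of Boige, Boumaza and Scherrer, AlphaBeta has the same branching factor as the hardest null-window test, and those authors propose this number as a measure of a game's intrinsic difficulty. We study how far it can be lowered by an algorithm that makes $k$ depth-first passes over the tree, with unlimited memory and arbitrary move ordering. We answer this question, up to an absolute constant factor, for a family of forward games whose level-wise distribution has two atoms. Take branching degree $b\ge16$, mass $b^{-1/3}$ on the value $1$, and the remaining mass on the value $2$. AlphaBeta and Scout then have the Saks–Wigderson worst-case branching factor, about $b/2$. The best branching factor achievable in $k$ passes is
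$$\Theta\big(b^{\frac23+\frac1{3k}}\big),$$
uniformly in $k$, and it is $\Theta(b^{2/3})$ when passes are unrestricted. The upper bound is attained by a deterministic left-to-right algorithm. The lower bound holds for randomized algorithms with bounded error. Thus, as $b$ grows, each additional pass gains a power of $b$, and $\Theta(\log b)$ passes are necessary and sufficient to reach the optimal order.

## 1 Introduction

We consider two-player zero-sum games given by a tree of height $h$ and branching degree $b$. An algorithm must find the value of the root, and it pays for each leaf it inspects. Its *branching factor* is the growth rate of this cost per level.

Boige, Boumaza and Scherrer [2] analyze this problem in the *forward model*, which samples node values from the root downward. They prove that ALPHA-BETA has the branching factor of the hardest threshold test, and that the branching factor of SCOUT is no larger. All the algorithms they examine appear to share one branching factor. Their comparison therefore turns on multiplicative constants, and it favors algorithms that search parts of the tree more than once.

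How much can searching again really gain? ALPHA-BETA makes a single depth-first pass. Aspiration search, bisection over thresholds and MTD(f) [11] restart from the root a few times. The results of [2] suggest that restarts only improve a constant, but they give no lower bound for general algorithms of this kind.

In this work, we exhibit forward games on which restarts change the branching factor by a power of $b$, and we determine that power for every number of passes. Section 3 defines the games, which are maximally hard by the measure of [2]. Section 4 gives a $k$-pass algorithm and a matching lower bound for all $k$-pass algorithms. The lower bound is our main contribution. It rests on the fact that a depth-first search must decide how much work to spend below a node before it learns whether that node matters. Complete proofs are in Appendix A.

## 2 Notations and background

**Game formalism.** Games are complete $b$-ary trees of height $h$ with leaf values in $\{-2,\dots,2\}$. We use negamax values, so $W(u)=\max_v(-W(v))$, where $v$ ranges over the children of $u$. The procedure TEST$(s)$ decides whether $W(u)\ge s$. It calls TEST$(1-s)$ on the children from left to right, and stops at the first child $v$ with $-W(v)\ge s$.

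**The forward model.** The root value is drawn from a distribution $\mu$. At a node of value $x$, a uniformly chosen *special* child receives $-x$. The other children receive independent values from $\mu$ conditioned on being at least $-x$.

**Passes.** A *pass* is a sequence of leaf inspections in which, for every node, the inspections below that node are consecutive. A *$k$-pass algorithm* is one whose inspections can always be cut into at most $k$ consecutive passes. It may remember everything it has seen, skip any subtree, and order moves adaptively and differently in each pass. We write $k=\infty$ when there is no restriction. ALPHA-BETA and TEST use one pass. SCOUT repeats searches inside subtrees and falls under $k=\infty$.

**Algorithmic complexity and branching factor.** An algorithm, possibly randomized, is *correct* if on every tree it returns the root value with probability at least $2/3$. Let $I_A(h)$ be the expected number of inspections made by $A$ under the forward model. The optimal $k$-pass branching factor is
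$$r_k=\limsup_{h\to\infty}\Big(\inf_A I_A(h)\Big)^{1/h},$$
where $A$ ranges over correct $k$-pass algorithms.

## 3 A two-atom family of forward games

Throughout the paper,
$$b\ge16,\qquad 0<a\le\tfrac12,\qquad p=b^{-a},\qquad \mu=p\,\delta_1+(1-p)\,\delta_2 .\tag{1}$$
Only the values $\pm1$ and $\pm2$ occur. We think of them as narrow and large wins or losses. All children of a node of value $-2$ have value $2$. At every other node, the non-special children are independent samples from $\mu$.

Every won position has exactly one winning move. This makes the games as hard as possible for the classical algorithms (proof in Appendix A.1).

**Proposition 3.1.** *Under (1), the branching factors of ALPHA-BETA, SCOUT and the hardest TEST all equal*
$$r_{\mathrm{SW}}=\frac{b-1+\sqrt{b^2+14b+1}}{4}>\frac{b+1}2 .$$

Two smaller growth rates are also present. Call a node *narrow* if its value is not $\pm2$, and let the *core* be the set of narrow nodes all of whose ancestors are narrow. A narrow root takes its value from the core, which grows by only about $pb$ per level. Moreover, deciding whether a node is narrow costs only about
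$$\rho=\sqrt{b/p}$$
per level, because a node can usually be shown not to have value $-2$ by examining about $1/p$ of its children.

## 4 Average-case analysis of multi-pass algorithms

Put $\kappa=\frac{1-a}{2a}$ and define
$$\gamma_k=1-a+\frac{a}{1+\kappa+\dots+\kappa^{k-1}},\qquad \gamma_\infty=\lim_{k\to\infty}\gamma_k=\max\Big(1-a,\frac{1+a}2\Big).$$
The sequence $\gamma_k$ is strictly decreasing, and $\gamma_1=1$.

### 4.1 Analysis of ZOOM

**Algorithm description.** ZOOM locates the core one band of levels at a time. It uses a *schedule* of depths $0=D_0\le D_1\le\dots\le D_k=h$. Define the *class* of a node to be its value if that value is $\pm2$, and $0$ otherwise. Classes obey the negamax rule.

The class of a node is determined by TEST$(2)$ and TEST$(-1)$. Both request leaves from left to right. They can therefore run within one pass, by always serving the leftmost pending request.

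> **Algorithm 1: ZOOM$(D_0,\dots,D_k)$**
>
> 1. Set $C_0=\{\text{root}\}$.
> 2. For $j=1,\dots,k$:
>    - From left to right, compute the class of every node of depth $D_j$ that lies in a subtree rooted in $C_{j-1}$.
>    - Propagate these classes up to $C_{j-1}$. If the root has class $\pm2$, return it.
>    - Let $C_j$ be the set of core nodes of depth $D_j$.
> 3. Return the negamax value of the core.

The last pass reads every leaf of the core. An optimal child of a core node is in the core, so ZOOM is exact on every tree.

**Complexity analysis.** Pass $j$ starts from about $(pb)^{D_{j-1}}$ nodes, expands them fully to depth $D_j$, and runs the two cheap tests there. Its cost is governed by $\Phi(D_{j-1},D_j)$, where
$$\Phi(d',d)=(pb)^{d'}\,b^{\,d-d'}\,\rho^{\,h-d}.\tag{2}$$
Balancing the passes gives the following result (proof in Appendix A.2).

**Theorem 4.1.** *Assume (1) and let $k$ be finite. With a suitable schedule, ZOOM makes at most $k$ left-to-right passes and*
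$$I_{\mathrm{ZOOM}}(h)\le C_b\,k\,\big(2\,b^{\gamma_k}\big)^h,$$
*where $C_b$ depends only on $b$.*

### 4.2 Analysis of arbitrary algorithms

ZOOM looks wasteful, since most of the nodes it tests lie outside the core. One might hope to avoid them through sampling, move ordering, or information gathered earlier in the same pass. The next theorem shows that no such device improves the exponent (proof in Appendix A.3).

**Theorem 4.2.** *Assume (1). For all $h\ge1$ and $1\le k\le\infty$, every correct $k$-pass algorithm $A$ satisfies*
$$I_A(h)\ \ge\ \frac{\big(2^{-13}\,b^{\gamma_k}\big)^h}{486\,b^2h}.$$
*The same bound holds if $A$ is only required to output an optimal first move with probability at least $2/3$, under the forward model conditioned on root value $1$.*

The proof follows a random path through the core and records how far down it each pass makes progress. These depths form a schedule. Within one pass, the search often works on a deep node of the path before it has seen anything that distinguishes the intermediate nodes from nodes of value $2$. It must then do the same work on paths that leave the core, which costs a factor $1/p$ per intermediate node. This recovers the expression (2).

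### 4.3 The resulting trade-off

**Corollary 4.3.** *Under (1), for all $1\le k\le\infty$,*
$$2^{-13}\,b^{\gamma_k}\le r_k\le 2\,b^{\gamma_k}.$$

For $k=\infty$, the upper bound follows by letting $k$ grow in Theorem 4.1. The choice $a=1/3$ minimizes $\gamma_\infty$ and gives $\kappa=1$:

| Passes | $1$ | $2$ | $3$ | $k$ | $\infty$ |
|---|---|---|---|---|---|
| Order of $r_k$ | $b$ | $b^{5/6}$ | $b^{7/9}$ | $b^{2/3+1/(3k)}$ | $b^{2/3}$ |

Hence, for every $k$, we have $r_1>r_2>\dots>r_k>r_\infty$ once $b$ is large enough. At $a=1/3$, coming within a constant factor of $r_\infty$ takes $\Theta(\log b)$ passes. For any other fixed $a$ in (1), the difference $\gamma_k-\gamma_\infty$ decays geometrically, and it takes $\Theta(\log\log b)$ passes.

## 5 Related works

On uniform win/loss trees with independent, identically distributed leaves, one pass is already optimal [10, 14]. For the randomized worst case on uniform Boolean trees, Saks and Wigderson [12] showed that a depth-first algorithm is optimal, and Santha [13] extended their bound to bounded error. Extra passes therefore do not change the branching factor in these classical settings. On specially shaped AND–OR trees, depth-first search can be suboptimal [4, 5, 14]. Those results compare one pass with unrestricted search. To our knowledge, no earlier work gives a trade-off between the number of passes and the branching factor.

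The forward model and the question of what distinguishes its solvers come from [2]. Its binary case coincides with the critical win-loss games of Nguyen and Ramanujan [9]. Running a cheap test before an expensive search is the idea of SCOUT [10], and repeated tests with memory underlie MTD(f) [11].

Exponents of the form $1/k$ are familiar from multi-pass selection [8], where the scarce resource is memory. Here memory is free. A pass also differs from a round of non-adaptive queries [3], since each inspection may depend on all earlier answers.

Our proof borrows three general ideas. Lemma A.6 is a level-by-level argument in the style of [12] and of Jayram, Kumar and Sivakumar [6]. The marks of Lemma A.2 track disagreements in a coupling, as in [1]. Counting nodes through a random path is the spine method for branching processes [7].

## 6 Discussion and limitations

**Discussion.** The common branching factor found in [2] does not determine how hard a forward game is. It equals $r_{\mathrm{SW}}$ throughout the family (1), while the optimal branching factor ranges from order $b$ down to order $b^{2/3}$. On this family, Corollary 4.3 says how much of the difference each number of passes can recover.

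**Limitations.** The trade-off is proved for the family (1), not for every $\mu$, and the gains of a power of $b$ use a distribution that depends on $b$. The constants are not optimized, so our bounds separate consecutive values of $k$ only for very large $b$. Two passes already beat ALPHA-BETA for every $b\ge16$ when $p=1/2$ (see the end of Appendix A.2). We do not know whether a single pair $(b,\mu)$ has $r_k>r_\infty$ for all finite $k$.

## 7 Broader impact

This work is theoretical. It shows that the freedom to revisit subtrees can matter exponentially even when memory and move ordering are unrestricted. This may be useful when synthetic games serve as benchmarks for solvers.

## References

[1] J. van den Berg and C. Maes. Disagreement percolation in the study of Markov fields. *Annals of Probability*, 22, 1994.

[2] R. Boige, A. Boumaza and B. Scherrer. AlphaBeta is not as good as you think: a simple class of synthetic games for a better analysis of deterministic game-solving algorithms. *NeurIPS*, 2025. arXiv:2506.21996.

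[3] C. Canonne and T. Gur. An adaptivity hierarchy theorem for property testing. *Computational Complexity*, 27, 2018.

[4] R. Greiner, R. Hayward, M. Jankowska and M. Molloy. Finding optimal satisficing strategies for and-or trees. *Artificial Intelligence*, 170, 2006.

[5] F. Ito and T. Suzuki. Separation and collapse of equilibria inequalities on AND-OR trees without shape constraints. arXiv:2405.20138, 2024.

[6] T. S. Jayram, R. Kumar and D. Sivakumar. Two applications of information complexity. *STOC*, 2003.

[7] R. Lyons, R. Pemantle and Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Annals of Probability*, 23, 1995.

[8] J. I. Munro and M. S. Paterson. Selection and sorting with limited storage. *Theoretical Computer Science*, 12, 1980.

[9] K. P. N. Nguyen and R. Ramanujan. Lookahead pathology in Monte-Carlo tree search. *ICAPS*, 2024. arXiv:2212.05208.

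[10] J. Pearl. Asymptotic properties of minimax trees and game-searching procedures. *Artificial Intelligence*, 14, 1980.

[11] A. Plaat, J. Schaeffer, W. Pijls and A. de Bruin. Best-first fixed-depth minimax algorithms. *Artificial Intelligence*, 87, 1996.

[12] M. Saks and A. Wigderson. Probabilistic Boolean decision trees and the complexity of evaluating game trees. *FOCS*, 1986.

[13] M. Santha. On the Monte Carlo Boolean decision tree complexity of read-once formulae. *Random Structures & Algorithms*, 6, 1995.

[14] M. Tarsi. Optimal search on some game trees. *Journal of the ACM*, 30, 1983.

## A Proof material

We will use the following consequences of (1):
$$pb\ge4,\qquad p^2b\ge1,\qquad 4\le\rho\le b/2 .$$

### A.1 Proof of Proposition 3.1

We use two published results.

- By [12], the depth-first algorithm with cutoffs and uniformly random move order has worst-case expected cost $\Theta(r_{\mathrm{SW}}^h)$ on win/loss trees. This order is attained, for either root value, when every won node has exactly one winning move.
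- By [2, Theorems 5.1 and 5.2], given any root value, the expected costs of ALPHA-BETA and SCOUT are at most the sum of the expected costs of TEST$(s)$ over all thresholds. Moreover, ALPHA-BETA has the branching factor of the hardest TEST.

Children are exchangeable in the forward model, so every TEST$(s)$ has expected cost $O(r_{\mathrm{SW}}^h)$. TEST$(1)$ depends only on signs, and every positive node has exactly one negative child. Its expected cost is therefore $\Theta(r_{\mathrm{SW}}^h)$ for each root value.

It remains to bound SCOUT from below. With positive probability, independent of $h$, the first child of the root has value $1$. SCOUT then holds the lower bound $-1$ and calls TEST$(1)$ on the second child. ∎

### A.2 Proof of Theorem 4.1

The following property of schedules serves both the upper and the lower bound.

**Lemma A.1.** *Let $h\ge1$ and let $k$ be finite.*

*(a) Some schedule satisfies $\Phi(D_{j-1},D_j)\le b^{\gamma_kh+1}$ for all $j$.*

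*(b) Every schedule has an index $j$ with $D_j\ge1$ and $\Phi(D_{j-1},D_j)\ge b^{\gamma_kh}$.*

*Proof.* Put $h_j=h-D_j$ and $K_i=1+\kappa+\dots+\kappa^{i-1}$, with $K_0=0$. From (2),
$$\log_b\Phi(D_{j-1},D_j)=(1-a)h+a\,(h_{j-1}-\kappa h_j).$$
For (a), take $h_j=\lceil hK_{k-j}/K_k\rceil$. Since $K_{i+1}-\kappa K_i=1$, we get $h_{j-1}-\kappa h_j\le h/K_k+1$.

For (b), the sum $\sum_{j=1}^k\kappa^{j-1}(h_{j-1}-\kappa h_j)$ telescopes to $h$. So some $j$ has $h_{j-1}-\kappa h_j\ge h/K_k$. If $D_j=0$, this would read $(1-\kappa)K_k\ge1$. That is false, because $(1-\kappa)K_k=1-\kappa^k$. ∎

*Proof of Theorem 4.1.* Let $T_x$ be the largest expected cost of TEST$(2)$ at height $x$, over the four possible node values.

TEST$(2)$ calls TEST$(-1)$ on at most $b$ children. Each such call runs TEST$(2)$ on grandchildren until it meets a value other than $2$. If the child's value is not $-2$, its non-special children have value $1$ independently with probability $p$. The expected number of grandchildren examined is then at most $1+1/p$. At most one child has value $-2$, and it contributes $b$ grandchildren.

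Given the values on these two levels, the subtrees of the grandchildren are independent forward games. Hence
$$T_x\le b\,(2+1/p)\,T_{x-2}\le 3\rho^2\,T_{x-2},\qquad T_0=1,\quad T_1\le b.\tag{3}$$
TEST$(-1)$ costs at most $bT_{x-1}$ at height $x\ge1$. So computing a class at height $x$ costs $O_b((2\rho)^x)$ in expectation, whatever the node's value.

A narrow node has $1+(b-1)p\le2pb$ narrow children on average, so $\mathbb E|C_{j-1}|\le(2pb)^{D_{j-1}}$. Conditioning on the values down to depth $D_j$ shows that pass $j$ has expected cost $O_b\big(2^h\Phi(D_{j-1},D_j)\big)$. Lemma A.1(a) concludes the proof. ∎

*Remark.* Let $p=1/2$, so that (3) gives $T_x=O_b((2\sqrt b)^x)$. Run the first pass of ZOOM with $D_1=\lfloor\varepsilon h\rfloor$, and then run ALPHA-BETA on each node of $C_1$. This two-pass algorithm has branching factor at most
$$\max\Big(b^{\varepsilon}(2\sqrt b)^{1-\varepsilon},\ \big(\tfrac{b+1}2\big)^{\varepsilon}r_{\mathrm{SW}}^{1-\varepsilon}\Big).$$
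For $b\ge16$ we have $2\sqrt b<\frac{b+1}2<r_{\mathrm{SW}}$, so this is below $r_{\mathrm{SW}}$ when $\varepsilon>0$ is small.

### A.3 Proof of Theorem 4.2

We condition throughout on the root having value $1$. Let $Q$ be the expected number of inspections under this conditioning, so that $I_A(h)\ge pQ$. We may assume that no leaf is inspected twice, since deleting repetitions preserves the passes. *Time $t$* refers to the state after $t$ inspections. The algorithm's random bits are called its *seed*.

#### A representation of the game

Independently for each internal node $u$, draw a *triple* $(H(u),\pi(u),\sigma(u))$:

- $\pi(u)$ is a uniform child of $u$;
- $H(u)$ contains $\pi(u)$, and contains each other child independently with probability $p$;
- $\sigma(u)$ is uniform in $H(u)$.

A given triple with $|H(u)|=m$ has probability
$$\frac{p^{m-1}(1-p)^{b-m}}{b\,m}.\tag{4}$$
So, given $H(u)$, the children $\pi(u)$ and $\sigma(u)$ are independent and uniform in $H(u)$. We call them the *pivots* of $u$. A child of $u$ has *color* $1$ if it is in $H(u)$, and color $2$ otherwise.

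Values are assigned downward as follows.

- If $W(u)=\pm1$, then $\sigma(u)$ receives $-W(u)$ and every other child receives its color.
- If $W(u)=2$, then $\pi(u)$ receives $-2$ and every other child receives its color.
- If $W(u)=-2$, then every child receives $2$.

Since $(H,\sigma)$ and $(H,\pi)$ have the same law, this is the forward model. The core consists of the nodes reached from the root through children of color $1$. No value depends on $\pi(u)$ when $u$ is in the core.

Let $\ell(u)$ be the leaf reached from $u$ by following $\sigma$, with $\ell(u)=u$ for a leaf. Changing $W(u)$ from $1$ to $-1$ changes only one leaf below $u$, namely $\ell(u)$. It follows that
$$\mathbb P\big(\ell(\text{root})\text{ is inspected}\big)\ge1/3.\tag{5}$$
Indeed, a correct algorithm outputs $1$ with probability at least $2/3$ on the actual tree, and with probability at most $1/3$ once that leaf is changed.

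For the best-move version, the only optimal move is $\sigma(\text{root})$. Fix everything except $\sigma(\text{root})$. All runs that miss $\ell(\text{root})$ coincide with the run for root value $-1$, so they output the same move. The probability of missing that leaf and still succeeding is thus at most $\mathbb E[1/|H(\text{root})|]\le1/(pb)\le1/4$. This gives (5) again. We use nothing else about the output.

#### What the inspected leaves can reveal

Given a set $S$ of leaves, define two marks from the bottom up.

- A leaf is *open* and *touched* if it is in $S$, and has neither mark otherwise.
- An internal node $u$ is *open* if $\ell(u)\in S$ or $\pi(u)$ is touched.
- An internal node $u$ is *touched* if it is open or some member of $H(u)$ is open.

The marks of $u$ depend only on the triples and the leaves of $S$ in the subtree of $u$. In particular, they do not depend on the color of $u$. Marks are never lost as $S$ grows.

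During a run, $S$ is the set of leaves inspected so far. Let $\tau(u)$ be the time at which $u$ becomes touched, or $\infty$ if it never does. If $\tau(u)$ is finite, the inspection made at that time lies below $u$.

**Lemma A.2.** *Fix $S$ and the triples. Regard the values of the leaves of $S$ below $u$ as a function of $w=W(u)$. This function is constant*

*(a) on $\{-1,1\}$, if $\ell(u)\notin S$;*

*(b) on $\{-1,1,2\}$, if $u$ is not open;*

*(c) on $\{-2,-1,1,2\}$, if $u$ is not touched.*

*Proof.* Part (a) was noted above. We prove (b) and (c) by induction on the height, the case of a leaf being trivial. When $w=-1$, every child has its color as its value.

Suppose $u$ is not open. Then (a) applies. Passing from $w=-1$ to $w=2$ changes only the child $\pi(u)$, which is not touched. Part (c) for that child gives (b).

Suppose $u$ is not touched. Then (b) applies. Passing from $w=-1$ to $w=-2$ changes only the members of $H(u)$, from $1$ to $2$. None of them is open, so (b) for these children gives (c). ∎

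#### Two probabilistic tools

**Lemma A.3.** *One of $m$ boxes holds a prize. A procedure examines distinct boxes one at a time and may stop at any point. Suppose that, as long as the prize has not been found, it is conditionally uniform among the unexamined boxes. If $R$ boxes are examined, then*
$$\mathbb E R\ge\frac{m+1}2\,\mathbb P(\text{the prize is found}).$$

*Proof.* Let $e_r$ be the probability that an $r$-th box is examined with the prize not yet found. Put $f_r=e_r/(m-r+1)$. The prize is found with probability $\sum_r f_r$. Since $e_{r+1}\le e_r\frac{m-r}{m-r+1}$, the sequence $f_r$ is non-increasing. Chebyshev's sum inequality gives
$$\mathbb ER\ge\sum_{r=1}^m(m-r+1)f_r\ge\frac{m+1}2\sum_{r=1}^mf_r.\qquad∎$$

For a node $v$ with $\tau(v)<\infty$, let $B(v)$ be the set of proper ancestors of $v$, other than the root, that are not pivots of their parent and are not open at time $\tau(v)-1$.

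**Lemma A.4.** *For every non-root node $v$:*

*(a) $\mathbb P(v\text{ becomes open, is not a pivot, and has color }1)\le p\,\mathbb P(v\text{ becomes open})$;*

*(b) $\mathbb E\big[\mathbf 1\{v\text{ is in the core},\ \tau(v)<\infty\}\;p^{-|B(v)|}\big]\le\mathbb P(\tau(v)<\infty)$.*

*Proof.* Fix the seed. Let $z$ be a non-pivot node of color $1$ that is not open at time $t$. *Recolor* it by removing it from the set $H$ of its parent. This has three effects.

1. By (4), the probability of the configuration is multiplied by at least $(1-p)/p$.
2. Only values in the subtree of $z$ can change, and $W(z)$ stays in $\{1,2\}$. By Lemma A.2(b), the first $t$ answers are unchanged. So the first $t+1$ inspected leaves are the same.
3. All marks up to time $t$ are unchanged, because only the open members of $H$ affect marks.

For (b), take a configuration in which $v$ is in the core and $\tau(v)<\infty$. Put $t=\tau(v)-1$, and recolor any subset of $B(v)$, one node at a time. The triples in the subtree of $v$ do not change, so $\tau(v)$ does not change. By the third effect, $B(v)$ does not change either.

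The resulting configurations have total probability at least $\big(1+\frac{1-p}p\big)^{|B(v)|}=p^{-|B(v)|}$ times that of the original. Each of them determines the original, which is recovered by giving color $1$ to all of $B(v)$. Summing over the originals proves (b).

For (a), let $t+1$ be the time at which $v$ becomes open. Apply the same argument with $\{v\}$ in place of $B(v)$. ∎

#### Touching a node is expensive

**Lemma A.5.** *Let $N_x$ be the expected number of nodes of height $x$ that become touched. Then $N_x\le(4/\rho)^{x-1}Q$ for $0\le x\le h$.*

*Proof.* Fix an internal node $u$. The *label* of a child records whether it is in $H(u)$, whether it is $\pi(u)$, and whether it is $\sigma(u)$. Condition on the seed, on all other triples, and on the multiset of labels. The labels are then uniformly shuffled among the children. The value $W(u)$ is fixed, and together with a child's label it determines that child's value.

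Simulate the run, reading a child's label only when an inspection makes that child touched. Whether an inspection does so is independent of the labels. By Lemma A.2(c), every answer can be computed from the labels already read. So the unread labels remain uniformly shuffled.

Apply Lemma A.3 with prize $\pi(u)$, and again with prize $\sigma(u)$. Summing over $u$, the expected number of touched pivots of height $x<h$ is at most $\frac4bN_x$.

Let $O_x$ be the expected number of nodes of height $x$ that become open. An open internal node has a touched pivot. A touched internal node has a touched pivot or an open non-pivot child of color $1$. With Lemma A.4(a), this gives
$$O_{x+1}\le\frac4bN_x,\qquad N_{x+1}\le\frac4bN_x+p\,O_x .$$
Since $\rho\le b/2$, for $1\le x<h$ we obtain
$$N_{x+1}\le\frac2\rho N_x+\frac4{\rho^2}N_{x-1}.$$
The claim follows by induction from $N_0,N_1\le Q$ and $\rho\ge4$. ∎

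#### A random path through the core

Using fresh randomness, let $u_0$ be the root and let $u_{i+1}$ be uniform in $H(u_i)$. Call $u_0,\dots,u_h$ the *spine*, and put $m_i=|H(u_i)|$. The $m_i$ are independent, each distributed as $1+\mathrm{Bin}(b-1,p)$.

Given the triples, the spine reaches a given core node of depth $d$ with probability $\prod_{i<d}1/m_i$, the product being taken along the path to that node. For $1\le d\le h$, define
$$Z_d=\mathbf 1\{\tau(u_d)<\infty\}\;p^{-|B(u_d)|}\prod_{i<d}m_i .$$
Summing Lemma A.4(b) over the nodes of depth $d$ gives $\mathbb EZ_d\le N_{h-d}$. By Lemma A.5,
$$hQ\ \ge\ \frac{4^{-h}}{\rho}\;\mathbb E\sum_{d=1}^h\rho^{\,h-d}Z_d.\tag{6}$$

**Lemma A.6.** *Let $\mathcal E$ be the event that $u_h$ is inspected and that no $\ell(u_i)$ is inspected strictly earlier. Then $\mathbb P(\mathcal E)\ge2^{-h}/3$.*

*Proof.* Let $\mathcal A(u)$ be the event that $\ell(u)$ is inspected and that no $\ell(z)$, with $z$ an ancestor of $u$, is inspected strictly earlier.

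Fix an internal node $u$. Condition on the seed and on all the triples except for the coordinate $\sigma(u)$, and suppose $u$ is in the core. For each ancestor $z$, either $\ell(z)=\ell(u)$ for every choice of $\sigma(u)$, or $\ell(z)$ is a fixed leaf outside the subtree of $u$. Stop the run when one of these fixed leaves, or $\ell(u)$, is inspected.

View the leaves $\ell(v)$, for $v\in H(u)$, as boxes, with prize $\ell(u)=\ell(\sigma(u))$. By Lemma A.2(a), until the prize is inspected, the answers are those obtained by giving value $1$ to all of $H(u)$. They do not depend on $\sigma(u)$, so Lemma A.3 applies.

The stopped run finds the prize exactly when $\mathcal A(u)$ holds. Whenever it examines a box $\ell(v)$, the event $\mathcal A(v)$ holds. Under the conditioning, therefore,
$$\frac1{|H(u)|}\sum_{v\in H(u)}\mathbb P(\mathcal A(v))\ge\frac12\,\mathbb P(\mathcal A(u)).$$
The law of the spine depends only on the sets $H$, so $\mathbb P(\mathcal A(u_{i+1}))\ge\frac12\mathbb P(\mathcal A(u_i))$. Now use (5) and $\mathcal E=\mathcal A(u_h)$. ∎

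#### The spine is not too often late

Let $\mathcal G$ be the information consisting of the seed, all the sets $H(u)$, all the $\sigma(u)$, and the $\pi(u)$ for $u$ outside the core. It determines the leaf values and hence the run. Given $\mathcal G$ and the spine, the $\pi(u)$ for internal core nodes $u$ are independent, each uniform in $H(u)$.

For a core node $v$, let $\bar\tau(v)$ be the least $t\in\{1,2,\dots,\infty\}$ such that $\mathbb P(\tau(v)\le t\mid\mathcal G)\ge\frac12$. This median is determined by $\mathcal G$, and
$$\mathbb P\big(\tau(v)\le\bar\tau(v)\mid\mathcal G\big)\ge\tfrac12,\qquad\mathbb P\big(\tau(v)\ge\bar\tau(v)\mid\mathcal G\big)\ge\tfrac12.\tag{7}$$
If $\bar\tau(v)$ is finite, it is a possible value of $\tau(v)$, so the inspection made at that time lies below $v$. For a leaf, $\bar\tau=\tau$.

Sort $H(u_i)$ by increasing $\bar\tau$, breaking ties from left to right. Let $R_i$ be the number of members that come after $u_{i+1}$. Call level $i$ *regular* if $R_i\ge1$ and $u_{i+1}\ne\sigma(u_i)$. Put
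$$y_i=\begin{cases}R_i/2&\text{if level $i$ is regular,}\\ p^2m_i&\text{otherwise,}\end{cases}\qquad\qquad Y=\prod_{i<h}\min\Big(1,\frac{y_i}{pb}\Big).$$

**Lemma A.7.** $\mathbb E[\mathbf 1_{\mathcal E}Y]\ge3^{-5}\,2^{-11h}$.

*Proof.* Write $\zeta_i=pb/m_i$. Given $\mathcal G$ and $u_0,\dots,u_i$, the number $R_i$ is uniform on $\{0,\dots,m_i-1\}$. At most two choices of $u_{i+1}$ make the level irregular. So the conditional expectation of $\max(1,pb/y_i)^{1/2}$ is at most
$$1+\frac1{m_i}\sum_{r=1}^{m_i-1}\sqrt{\frac{2pb}r}+\frac2{m_i}\cdot\frac{\zeta_i^{1/2}}p\ \le\ \psi_i:=1+3\zeta_i^{1/2}+2\zeta_i^{3/2},$$
where we used $p^2b\ge1$. With $\Psi=\prod_{i<h}\psi_i$, successive conditioning gives $\mathbb E[Y^{-1/2}/\Psi]\le1$.

For $m\sim1+\mathrm{Bin}(b-1,p)$, the binomial theorem gives $\mathbb E\frac1{m(m+1)}\le\frac1{p^2b(b+1)}$. Hence $\mathbb E\zeta_i^2\le2$, and by Jensen's inequality
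$$\mathbb E\psi_i\le1+3\cdot2^{1/4}+2\cdot2^{3/4}<8.$$
The $m_i$ are independent, so $\mathbb E\Psi\le8^h$. Hölder's inequality now yields
$$\mathbb P(\mathcal E)=\mathbb E\Big[(\mathbf 1_{\mathcal E}Y)^{1/5}\,(Y^{-1/2}/\Psi)^{2/5}\,\Psi^{2/5}\Big]\le\mathbb E[\mathbf 1_{\mathcal E}Y]^{1/5}\;8^{2h/5}.$$
Lemma A.6 completes the proof. ∎

#### Conclusion for finite $k$

This is the only step that uses the restriction on passes. Fix $\mathcal G$, a cutting of the run into $k$ passes (some possibly empty), and a spine for which $\mathcal E$ holds. Only the $\pi(u)$ on the core remain random.

*Choosing a pass.* Let $D_j$ be the largest $d\in\{1,\dots,h\}$ such that the time $\bar\tau(u_d)$ falls in the first $j$ passes, or $0$ if there is none. Since $u_h$ is inspected, $D_k=h$, so this is a schedule. Choose $j$ by Lemma A.1(b), and write $d'=D_{j-1}$ and $d=D_j\ge1$. Then
$$\bar\tau(u_d)\le\tau(u_h).\tag{8}$$
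Indeed, either $d=h$, or $u_h$ is inspected after pass $j$.

*Choosing an event.* Let $\mathcal F$ be the event that both of the following hold:

- $\tau(u_d)\le\bar\tau(u_d)$;
- for every regular level $i<d$, the child $v=\pi(u_i)$ is one of the $R_i$ members that come after $u_{i+1}$, and $\tau(v)\ge\bar\tau(v)$.

The first condition involves only the variables $\pi$ in the subtree of $u_d$. The condition at level $i$ involves only $\pi(u_i)$ and the variables $\pi$ in the subtrees of the siblings of $u_{i+1}$. These sets of variables are disjoint. By (7),
$$\mathbb P(\mathcal F\mid\mathcal G,\text{spine})\ge\frac12\prod_{\substack{i<d\\ i\text{ regular}}}\frac{R_i}{2m_i}.\tag{9}$$

*Claim.* On $\mathcal F$, if $d'<i<d$ and levels $i-1$ and $i$ are regular, then $u_i\in B(u_d)$.

Since level $i-1$ is regular and $\mathcal F$ holds, $u_i$ is not a pivot. By $\mathcal E$ and (8), the leaf $\ell(u_i)$ is not inspected before time $\tau(u_d)$. It remains to show that $v=\pi(u_i)$ is not touched before that time. If it were, then
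$$\bar\tau(u_{i+1})\le\bar\tau(v)\le\tau(v)<\tau(u_d)\le\bar\tau(u_d).$$
As $i+1>D_{j-1}$, the time $\bar\tau(u_{i+1})$ comes after pass $j-1$. The time $\bar\tau(u_d)$ falls in the first $j$ passes. So the times $\bar\tau(u_{i+1})$, $\tau(v)$ and $\bar\tau(u_d)$ all belong to pass $j$, in this order.

The inspections at the first and third of these times lie below $u_{i+1}$, while the second lies below its sibling $v$. This contradicts the definition of a pass, and proves the claim.

*Putting the bounds together.* Each irregular level excludes at most two indices from the claim. So, on $\mathcal F$,
$$|B(u_d)|\ge d-d'-1-2\,\#\{i<d:\ i\text{ irregular}\}.$$
Combining this with (9) and the definition of $y_i$,
$$\mathbb E[Z_d\mid\mathcal G,\text{spine}]\ \ge\ \frac p2\,p^{-(d-d')}\prod_{i<d}y_i\ \ge\ \frac p2\,p^{-(d-d')}(pb)^d\,Y .$$
By the choice of $j$,
$$\rho^{\,h-d}\,p^{-(d-d')}(pb)^d=\Phi(d',d)\ge b^{\gamma_kh}.$$
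All terms in (6) are non-negative. For each $\mathcal G$ and spine satisfying $\mathcal E$, we keep only the term with the chosen $d$. Lemma A.7 then gives
$$hQ\ \ge\ \frac{p}{2\rho}\,4^{-h}\,b^{\gamma_kh}\;\mathbb E[\mathbf 1_{\mathcal E}Y]\ \ge\ \frac{p}{486\,\rho}\big(2^{-13}b^{\gamma_k}\big)^h.$$
Since $I_A(h)\ge pQ$ and $p^2/\rho\ge b^{-2}$, the theorem follows for finite $k$.

#### Conclusion for $k=\infty$

By (5), the root becomes touched with probability at least $1/3$. Lemma A.5 gives
$$Q\ge\tfrac13(\rho/4)^{h-1}.$$
Next, count the inspected leaves of the core through the spine. Since $y_i\le m_i$, Lemma A.7 gives
$$Q\ge\mathbb E\Big[\mathbf 1_{\mathcal E}\prod_{i<h}m_i\Big]\ge(pb)^h\,\mathbb E[\mathbf 1_{\mathcal E}Y]\ge3^{-5}\big(2^{-11}pb\big)^h.$$
As $b^{\gamma_\infty}=\max(pb,\rho)$ and $I_A(h)\ge pQ$, these two inequalities imply the stated bound. ∎
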